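# Coarsening Dilation: Sharp Bounds, a Converse under Mixing, and Counterexamples

Claude

*Autonomous unpublished manuscript*

A partition dilates an event when conditioning on any of its cells widens the event's probability interval. Herron, Seidenfeld and Wasserman (1997) proved that, for sets of probabilities given by bounds on atoms, a finite strictly dilating partition can be coarsened to a binary one. We prove this for every set whose three-cell marginals have closed convex hulls of that kind. The class includes the cores of all 2-alternating upper probabilities on finite spaces. It consists of exactly those sets for which coarsening remains possible after every mixture with an ε-contamination class on a disjoint space. For these sets, given a positive lower bound on the probabilities of the cells, we obtain a sharp bound on how much dilation a coarsening can retain. We also construct convex sets for which coarsening fails, answering a question of those authors.

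**1. Introduction.** An experiment can leave imprecise opinions less precise whatever its outcome. This phenomenon, dilation, was studied systematically by Seidenfeld and Wasserman (1993). Later work has examined its characterization (Pedersen and Wheeler 2014; Nielsen and Stewart 2021), its dependence on the updating rule (Gong and Meng 2021), and its occurrence in diagnostic testing (Obradović and Ziegler 2026). We ask when a dilating experiment with many outcomes contains a single yes-or-no question that also dilates.

A *model* is a nonempty set $M$ of probability measures on a measurable space $(\Omega,\mathcal A)$. It need not be closed or convex. A *variable* is a bounded measurable function, and an event is identified with its indicator. Write $\overline E,\underline E$ and $\overline P,\underline P$ for upper and lower expectations and probabilities over $M$. Bounds conditional on $B$ are taken over those $P\in M$ with $P(B)>0$. Partitions are measurable, have at least two cells, and are finite except in Appendix 1. Consider the inequalities

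$$\underline E(X|B)\le \underline E(X)\le \overline E(X)\le \overline E(X|B)\quad\text{for all }B\in\mathcal B. \tag{1}$$

A partition $\mathcal B$ whose cells have positive lower probability *weakly dilates* $X$ if (1) holds. It *dilates* $X$ if, in addition, some outer inequality is strict. It *strictly dilates* $X$ if all the outer inequalities are strict. For strict dilation we require only that the cells have positive upper probability.

We say that $M$ has the *coarsening property for $X$* if, in each of these three senses, every dilating partition with at least three cells has a proper coarsening that dilates $X$ in the same sense. Repeated coarsening then yields a binary dilating partition.

The earlier results concern particular families. Seidenfeld and Wasserman (1993) treated the ε-contamination classes $\{(1-\varepsilon)P+\varepsilon Q: Q\text{ arbitrary}\}$. Herron, Seidenfeld and Wasserman (1997), hereafter HSW, treated strict dilation of events in ALUP models (their Theorem 2.4). An ALUP model consists of all probabilities on a finite space that respect given lower and upper bounds on the atoms. By separate arguments, HSW also handled fixed marginals and some total variation neighborhoods. The closest subsequent work we know is that of Pelessoni and Vicig (2022). They study coarsening for vertical barrier models, a parametric family that contains the ε-contamination, pari-mutuel and total variation models.

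In their §7.2, HSW asked for a unified approach to coarsening, for a model in which it fails, and for an explanation of the role of 2-alternating upper probabilities in dilation. We address these questions as follows.

Call $M$ *locally atomic* if the closed convex hull of each of its three-cell marginals is an ALUP model. Every such model has the coarsening property for events (Theorem 2.4). Suppose further that a strictly dilating partition has $n$ cells, each of lower probability at least $\beta>0$. Then, for $2\le m<n$, some $m$-cell coarsening retains at least the fraction

$$\theta=\frac{(m-1)\beta}{n-m+(m-1)\beta} \tag{2}$$

of the guaranteed widening at both ends of the interval (Theorem 2.7). Necessarily $\beta\le 1/n$, and the fraction is best possible for every $\beta<1/n$. Conversely, a model that is not locally atomic has a mixture with an ε-contamination class in which coarsening fails (Theorem 3.1).

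Section 2 contains the coarsening theorem and the bound (2), and §3 contains the converse. Section 4 treats total variation and divergence neighborhoods. Section 5 gives, for each $n\ge3$, a model and an event that is dilated by one $n$-cell partition and by no other partition. We conclude in §6. Appendix 1 concerns countable partitions, and Appendix 2 contains the remaining proofs.

**2. Locally Atomic Models.** An upper probability is *2-alternating* if it is submodular, that is, if $\overline P(C\cup D)+\overline P(C\cap D)\le\overline P(C)+\overline P(D)$. Its *core* is the set of all probabilities $P\le\overline P$. The Choquet integral of a variable $Y$ is

$$I(Y)=\int_0^\infty\overline P(Y>t)\,dt-\int_0^\infty\underline P(Y\le -t)\,dt. \tag{3}$$

Call $M$ a *Choquet model* if $\overline E(Y)=I(Y)$ for every variable $Y$. Both functionals are monotone and commute with the addition of constants, so it suffices to check simple $Y$.

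PROPOSITION 2.1: *(a) The following are equivalent: $M$ is locally atomic; $\overline E=I$ on variables with at most three values; and*

$$\overline E(1_C-1_D)=\overline P(C)-\underline P(D)\quad\text{for all disjoint }C,D\in\mathcal A. \tag{4}$$

*These conditions imply that $\overline P$ is 2-alternating.*

*(b) ALUP models, ε-contamination classes, total variation neighborhoods, and cores of 2-alternating upper probabilities on finite spaces are Choquet models, and hence are locally atomic.*

Part (b) collects standard facts (Choquet 1953; Shapley 1971; de Campos, Huete and Moral 1994). On finite spaces it covers belief functions and vertical barrier models (for the latter see Corsato, Pelessoni and Vicig 2019).

REMARK: A locally atomic model need not be a Choquet model. Take the 24 permutations of $(.4,.3,.2,.1)$ and delete one. For disjoint $C,D$, at least two of the 24 put the largest masses on $C$ and the smallest on $D$. So the deletion preserves $\overline P$ and (4). But it lowers the upper expectation of a variable whose four values are ordered like the deleted vector.

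*2.1 Dilation Conditions for Locally Atomic Models.* Call $(M,X)$ *admissible* if either $M$ is locally atomic and $X$ is an event, or $M$ is a Choquet model and $X$ is any variable. The first lemma is the linearization behind the generalized Bayes rule (Walley 1991). The second is a form of the familiar submodularity of the Choquet integral (see de Cooman, Troffaes and Miranda 2008).

LEMMA 2.2: *For any model, any real $c$ and any $B$ with $\overline P(B)>0$, we have $\overline E(X|B)>c$ if and only if $\overline E((X-c)1_B)>0$. If $\underline P(B)>0$, the same holds with $\ge$ in place of $>$.*

LEMMA 2.3: *If $(M,X)$ is admissible, then for every real $c$ the set functions $B\mapsto\overline E((X-c)1_B)$ and $B\mapsto\overline E((c-X)1_B)$ are submodular.*

Put $u=\overline E(X)$ and $\ell=\underline E(X)$, and define

$$f(B)=\overline E((X-u)1_B),\qquad g(B)=\overline E((\ell-X)1_B). \tag{5}$$

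Then $f(\Omega)=g(\Omega)=0$. Strict dilation means that $f$ and $g$ are positive on every cell. For cells of positive lower probability, weak dilation means that they are nonnegative, and dilation means that at least one of these values is also positive.

*2.2 Coarsening in Locally Atomic Models.* Our first main result extends Theorem 2.4 of HSW.

THEOREM 2.4: *If $(M,X)$ is admissible, then $M$ has the coarsening property for $X$. Moreover, if a partition with at least three cells dilates $X$ strictly (weakly), then two of its cells can be merged so that the result dilates $X$ strictly (weakly).*

The proof rests on a combinatorial lemma.

LEMMA 2.5: *Let $F,G$ be submodular functions on the subsets of $V=\{1,\dots,n\}$, $n\ge3$. Let $a,b\ge0$, and suppose that $F(\{i\})-F(V)\ge a$ and $G(\{i\})-G(V)\ge b$ for all $i$. Then for each $2\le m<n$ there is a partition of $V$ into $m$ blocks $S$, each satisfying*

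$$F(S)-F(V)\ge\frac{m-1}{n-1}\,a,\qquad G(S)-G(V)\ge\frac{m-1}{n-1}\,b.$$

The idea of classifying pairs of cells by which end of the interval they dilate is due to HSW. So is the idea of summing over a cover of the space (their Lemma 2.6). Their covers overlap in a single cell. We sum over arbitrary spanning trees, which removes the case analysis and supplies the constant.

The qualitative conclusion also passes to robust Bayesian posteriors.

COROLLARY 2.6: *Let $M$ be a Choquet model and let $L\ge0$ be a bounded likelihood with $\underline E(L)>0$. The set of posteriors $\{L\,dP/E_P(L):P\in M\}$ has the coarsening property for every variable.*

*2.3 Extent of Dilation after Coarsening.* Following §5.2 of HSW, we measure the two ends of the interval separately:

$$\delta^+(\mathcal B)=\min_{B\in\mathcal B}\,[\overline E(X|B)-u],\qquad \delta^-(\mathcal B)=\min_{B\in\mathcal B}\,[\ell-\underline E(X|B)].$$

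THEOREM 2.7: *Let $(M,X)$ be admissible. Suppose that $\mathcal B$ strictly dilates $X$ and has $n$ cells, each of lower probability at least $\beta>0$. For each $2\le m<n$ there is an $m$-cell coarsening $\mathcal C$ such that, with $\theta$ as in (2),*

$$\delta^+(\mathcal C)\ge\theta\,\delta^+(\mathcal B)\quad\text{and}\quad\delta^-(\mathcal C)\ge\theta\,\delta^-(\mathcal B).$$

Thus a binary coarsening can retain the fraction $\beta/(n-2+\beta)$. The constant cannot be raised even for ε-contamination classes.

PROPOSITION 2.8: *Let $2\le m<n$, $0<\beta<1/n$ and $\theta'>\theta$. There are an ε-contamination class on $2n$ points, an event $A$, and a partition $\mathcal B$ satisfying the hypotheses of Theorem 2.7, such that every $m$-cell coarsening $\mathcal C$ that weakly dilates $A$ has $\delta^+(\mathcal C)<\theta'\delta^+(\mathcal B)$.*

Nor can one coarsening be required to serve two events.

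PROPOSITION 2.9: *For each $n\ge3$ there are an ε-contamination class and an $n$-cell partition that strictly dilates two events, although no proper coarsening weakly dilates both.*

**3. Mixture Models.** Let $M$ and $N$ be models on disjoint spaces. By a *mixture* of them we mean a model $\{\lambda P+(1-\lambda)Q:P\in M,\ Q\in N\}$ on the union of the spaces, with $\lambda\in(0,1)$ fixed. A coin of known bias decides which of two situations obtains. If coarsening is to survive this operation, the hypotheses of Theorem 2.4 cannot be weakened.

THEOREM 3.1: *For any model $M$ the following are equivalent:*

*(a) $M$ is locally atomic.*

*(b) $M$ and all its mixtures with locally atomic models have the coarsening property for every event.*

*(c) All mixtures of $M$ with ε-contamination classes on six points have the coarsening property for every event.*

*The equivalence remains true with "Choquet" in place of "locally atomic" and "variable" in place of "event".*

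In particular, the core of an upper probability on a finite space satisfies (c) exactly when that upper probability is 2-alternating. The next lemma supplies the counterexamples needed for the theorem.

LEMMA 3.2: *Let $|X|\le1$, let $\{B_1,B_2,B_3\}$ partition $\Omega$, and suppose that*

$$\Delta=\overline E(X1_{B_1})+\overline E(X)-\overline E(X1_{B_1\cup B_2})-\overline E(X1_{B_1\cup B_3})>0. \tag{6}$$

*Then there are a mixture of $M$ with an ε-contamination class on six points, and an extension $X'$ of $X$ with values $\pm1$ on those points, with the following property. A partition into three cells of positive lower probability strictly dilates $X'$, but none of its binary coarsenings weakly dilates $X'$.*

**4. Total Variation and Divergence Neighborhoods.** Theorem 3.5 of HSW concerns the neighborhood $\{Q:\sup_C|Q(C)-P(C)|\le\varepsilon\}$. It assumes that $P(A\cap B)$ and $P(A^c\cap B)$ are at least $\varepsilon$ for every cell $B$. Their Appendix 1 treats further cases and conjectures the rest. Proposition 2.1(b) gives all cases at once.

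COROLLARY 4.1: *Theorems 2.4 and 2.7 apply to every total variation neighborhood and every variable.*

These neighborhoods belong to the family studied by Pelessoni and Vicig (2022), so we claim no priority for the qualitative statement about events.

Divergence neighborhoods need a different argument, which also identifies the cells to merge. Let $\varphi:[0,\infty)\to(-\infty,\infty]$ be convex with $\varphi(1)=0$, let $\varepsilon\ge0$, and put

$$M_\varphi=\Big\{Q\ll P:\int\varphi(dQ/dP)\,dP\le\varepsilon\Big\}.$$

THEOREM 4.2: *Suppose that $\{B_1,\dots,B_n\}$, $n\ge3$, strictly (weakly) dilates an event $A$ under $M_\varphi$. Number the cells so that $P(A|B_1)\ge\dots\ge P(A|B_n)$. Then merging $B_1$ with $B_n$ preserves strict (weak) dilation.*

REMARK: A small Kullback–Leibler ball about a positive distribution on three points is strictly convex. It is therefore not a polygon, and not locally atomic. Strict dilation of events can always be coarsened in this model, but by the proof of Theorem 3.1 it cannot always be coarsened in its mixtures.

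**5. General Convex Sets.** HSW also consider the *binary dilation property*: an event dilated by some partition is dilated by some binary partition, which need not be a coarsening of the first. Even this can fail.

THEOREM 5.1: *For each $n\ge3$ there are a convex hull of $2n+2$ strictly positive probabilities on $2n$ points, an event $A$, and an $n$-cell partition $\mathcal B$ such that $\mathcal B$ strictly dilates $A$ and no other partition weakly dilates $A$.*

Coarsening also fails among models that are specified entirely by probability bounds on events.

COROLLARY 5.2: *For each $n\ge3$ there is a model on a finite space, equal to the core of its upper probability, in which an $n$-cell partition strictly dilates an event and no proper coarsening weakly dilates it.*

**6. Concluding Remarks.**

*6.1 Summary.* In §2 we showed that a condition on three-cell marginals suffices for coarsening the dilation of events, and we determined how much dilation can be retained. In §3 we showed that the condition is necessary once mixtures are admitted. For cores on finite spaces it is exactly the 2-alternating condition. Section 4 added divergence neighborhoods, and §5 showed that in general convex sets the number of cells needed for dilation is unbounded.

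*6.2 Open questions.* Theorem 3.1 does not characterize the individual models that have the coarsening property. Is there a natural condition that covers both Theorem 2.4 and Theorem 4.2? We also do not know the best analogue of (2) for divergence neighborhoods.

## APPENDIXES

### Appendix 1. Countable Partitions

The tail-absorption argument in Appendix 2 of HSW requires no special structure.

PROPOSITION A1.1: *In any model, a countably infinite partition that strictly dilates $X$ has a finite coarsening that strictly dilates $X$. If $(M,X)$ is admissible, the coarsening can be taken binary.*

PROOF: Choose $P,Q\in M$ with $E_P((X-u)1_{B_1})>0$ and $E_Q((\ell-X)1_{B_1})>0$. Since $X$ is bounded and $P,Q$ are countably additive, both inequalities persist when $B_1$ is replaced by $B_1\cup\bigcup_{i>k}B_i$ with $k\ge2$ large. This set and $B_2,\dots,B_k$ form the required partition. The last assertion follows from Theorem 2.4. □

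### Appendix 2. Proofs

For a partition $\{B_1,\dots,B_n\}$ and $S\subseteq V=\{1,\dots,n\}$, write $B_S=\bigcup_{i\in S}B_i$. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$.

PROOF OF PROPOSITION 2.1:

If $X$ takes the values $x_1>\dots>x_k$ and $\psi$ is nondecreasing, then

$$I(\psi(X))=\psi(x_k)+\sum_{j<k}\big(\psi(x_j)-\psi(x_{j+1})\big)\,\overline P(X\ge x_j). \tag{7}$$

Hence $\overline E(X)\le I(X)$, with equality if one member of $M$ maximizes all the probabilities $P(X\ge x_j)$.

(b) We exhibit such a member in each case.

- In an ALUP model, start from the lower bounds. Fill the atoms up to their upper bounds, in decreasing order of $X$, until the total mass is one.
- In an ε-contamination class, put the contamination at a point of $\{X=x_1\}$.
- In a total variation neighborhood of $P$, move mass $\min\{\varepsilon,P(X<x_1)\}$ to a point of $\{X=x_1\}$, taking it from the lowest values of $X$ first.
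- For cores, use Shapley's (1971) theorem: if $\overline P$ is 2-alternating on a finite space, then for every chain of events some member of the core agrees with $\overline P$ on the whole chain.

(a) A variable with at most three values has the form $c+s1_C-t1_D$, with $s,t\ge0$ and $C,D$ disjoint. Its Choquet integral is $c+s\overline P(C)-t\underline P(D)$. Condition (4) says that $\overline P(C)$ and $\underline P(D)$ are approached along a common sequence in $M$. So (4) is equivalent to $\overline E=I$ on these variables.

Let $K$ be the closed convex hull of a three-cell marginal, and let $K'$ be the ALUP model with the same bounds on the cells. Every nontrivial event is a cell or the complement of one, so $K$ and $K'$ have the same upper probability. By (b), the upper expectation of $K'$ is $I$. Compact convex sets are determined by their upper expectations, so $K=K'$ exactly when $\overline E=I$ on functions of the three cells.

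Finally, $1_C+1_D$ has at most three values. Therefore

$$\overline P(C\cup D)+\overline P(C\cap D)=\overline E(1_C+1_D)\le\overline P(C)+\overline P(D).\quad\square$$

PROOF OF LEMMA 2.2:

The expectation $E_P((X-c)1_B)$ equals $P(B)(E_P(X|B)-c)$ if $P(B)>0$, and is zero otherwise. This gives the first claim. The second follows because $P(B)$ then lies between $\underline P(B)>0$ and $1$. □

PROOF OF LEMMA 2.3:

Let $Z=\pm(X-c)$. If $X$ is an event, then $Z1_B$ has at most three values. So in both admissible cases

$$\overline E(Z1_B)=\int_0^\infty\overline P(B\cap\{Z>t\})\,dt-\int_0^\infty\underline P(B\cap\{Z\le-t\})\,dt.$$

By Proposition 2.1(a), $\overline P$ is submodular, and hence so is $-\underline P$. Intersecting the argument with a fixed event preserves submodularity, and so does integration. □

PROOF OF LEMMA 2.5:

Subtracting constants, assume $F(V)=G(V)=0$. Take any spanning tree on $V$, and regard its edges as two-element sets. Order them $e_1,\dots,e_{n-1}$ so that, for $k\ge2$, the edge $e_k$ meets $U_{k-1}=e_1\cup\dots\cup e_{k-1}$ in exactly one vertex $v_k$. Submodularity gives

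$$F(U_{k-1})+F(e_k)\ge F(U_k)+F(\{v_k\})\ge F(U_k)+a.$$

Sum over $k=2,\dots,n-1$. Since $U_1=e_1$ and $U_{n-1}=V$, we obtain

$$\sum_{k=1}^{n-1}F(e_k)\ge(n-2)a.$$

Put $\kappa=(n-2)/(n-1)$. We have shown that every spanning tree has an edge with $F(e)\ge\kappa a$. Likewise every spanning tree has an edge with $G(e)\ge\kappa b$.

The graph on $V$ whose edges are the pairs with $F(e)<\kappa a$ therefore contains no spanning tree, and is disconnected. The complement of a disconnected graph is connected. So there is a spanning tree all of whose edges satisfy $F(e)\ge\kappa a$. One of these edges also satisfies $G(e)\ge\kappa b$.

Merge the ends of that edge. On unions of the resulting $n-1$ blocks, $F$ and $G$ are submodular and satisfy the hypotheses with $\kappa a$ and $\kappa b$. Repeat until $m$ blocks remain. The factors multiply to

$$\frac{n-2}{n-1}\cdot\frac{n-3}{n-2}\cdots\frac{m-1}{m}=\frac{m-1}{n-1}.\quad\square$$

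PROOF OF THEOREM 2.4:

By Lemma 2.3 we may apply Lemma 2.5 to $F(S)=f(B_S)$ and $G(S)=g(B_S)$, with $m=n-1$. For strict dilation take $a=\min_i f(B_i)>0$ and $b=\min_i g(B_i)>0$. For weak dilation take $a=b=0$. Lemma 2.2 gives the assertion in both cases.

Now suppose that $\mathcal B$ dilates $X$ in the intermediate sense. Merge $B_i$ and $B_j$ so as to preserve weak dilation. If the result dilates $X$, we are done. Otherwise $f$ and $g$ vanish on all its cells, including $B_i\cup B_j$. Then $f$ or $g$ must be positive on one of $B_i,B_j$, say on $B_i$. Submodularity gives

$$f(B_i^c)=f(B_i^c)+f(B_i\cup B_j)\ge f(\Omega)+f(B_j)\ge0,$$

and similarly $g(B_i^c)\ge0$. Thus $\{B_i,B_i^c\}$ dilates $X$. □

PROOF OF COROLLARY 2.6:

Let $u,\ell$ be the posterior upper and lower expectations of $X$. The functions $\overline E(L(X-u)1_B)$ and $\overline E(L(\ell-X)1_B)$, computed under $M$, are submodular by Lemma 2.3. The normalizing constants $E_P(L)$ are bounded above and bounded away from zero. So these functions are positive, zero or negative exactly when the corresponding functions (5) of the posterior model are. The proof of Theorem 2.4 applies to them unchanged. □

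PROOF OF THEOREM 2.7:

Write $\delta^\pm=\delta^\pm(\mathcal B)$ and note that $0<\theta<1$. Define the submodular functions

$$F(S)=\overline E\big((X-u-\theta\delta^+)1_{B_S}\big),\qquad G(S)=\overline E\big((\ell-\theta\delta^--X)1_{B_S}\big).$$

Then $F(V)=-\theta\delta^+$. Since $\overline E(X|B_i)\ge u+\delta^+$ and $P(B_i)\ge\beta$ for all $P\in M$, we have $F(\{i\})\ge\beta(1-\theta)\delta^+$. The same holds for $G$ with $\delta^-$. So Lemma 2.5 applies with

$$a=(\beta(1-\theta)+\theta)\delta^+,\qquad b=(\beta(1-\theta)+\theta)\delta^-.$$

By (2),

$$\frac{m-1}{n-1}\,\big(\beta(1-\theta)+\theta\big)=\theta.$$

Each of the $m$ blocks therefore has $F(S)\ge0$ and $G(S)\ge0$. Lemma 2.2 yields $\overline E(X|B_S)\ge u+\theta\delta^+$ and $\underline E(X|B_S)\le\ell-\theta\delta^-$. □

PROOF OF PROPOSITION 2.8:

We begin with a general calculation. Fix a positive probability vector $w$ and a real vector $r$ with $p=r(V)\in(0,1)$. For small $\varepsilon>0$, the equations

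$$P(B_i)=w_i,\qquad P(A\cap B_i)=pw_i+\varepsilon(r_i-pw_i)$$

define a positive probability on the $2n$ atoms, with $P(A)=p$. In its ε-contamination class, $\overline P(A)=p+\varepsilon(1-p)$ and $\underline P(A)=p-\varepsilon p$. For nonempty $S$, put $x=r(S)-pw(S)$ and $D=(1-\varepsilon)w(S)+\varepsilon$. Placing the contamination in $A\cap B_S$ or in $A^c\cap B_S$ gives

$$\overline P(A|B_S)=p+\varepsilon\,\frac{(1-\varepsilon)x+1-p}{D},\qquad \underline P(A|B_S)=p+\varepsilon\,\frac{(1-\varepsilon)x-p}{D}.$$

Hence, as $\varepsilon\to0$,

$$\begin{aligned}\frac{\overline P(A|B_S)-\overline P(A)}{\varepsilon}&\to d^+(S)=\frac{w(S^c)-r(S^c)}{w(S)},\\ \frac{\underline P(A)-\underline P(A|B_S)}{\varepsilon}&\to d^-(S)=\frac{p-r(S)}{w(S)}.\end{aligned} \tag{8}$$

Now choose $b\in(\beta,1/n)$ so close to $\beta$ that $(m-1)b/(n-m+(m-1)b)<\theta'$. Put $w_n=b$ and $w_i=v=(1-b)/(n-1)$ for $i<n$, so that $b<v<1/2$. For small $\eta>0$, put $r_i=v-\eta$ for $i<n$, and choose $r_n$ so that $p=\frac32(v-\eta)$. Then $0<p<3/4$.

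Every $r_i$ is less than $p$, so $d^-(\{i\})>0$ for all $i$. Also

$$d^+(\{n\})=\frac{(n-1)\eta}{b},\qquad d^+(\{i\})=\frac{1-p-\eta}{v}\quad(i<n).$$

Fix $\eta$ so small that the first value is less than the second. For small $\varepsilon$, the partition $\mathcal B$ then strictly dilates $A$, and its cells have lower probability at least $(1-\varepsilon)b\ge\beta$. Moreover $\delta^+(\mathcal B)/\varepsilon\to(n-1)\eta/b$.

If $n\notin S$ and $|S|\ge2$, then $d^-(S)<0$. So, for small $\varepsilon$, a weakly dilating $m$-cell coarsening consists of $m-1$ original cells and one block $S$ containing $n$. For that block $d^+(S)=(m-1)\eta/(1-(m-1)v)$, and

$$\frac{d^+(S)}{d^+(\{n\})}=\frac{(m-1)b}{n-m+(m-1)b}<\theta'.$$

There are finitely many coarsenings, so every sufficiently small $\varepsilon$ works. □

PROOF OF PROPOSITION 2.9:

For small $s>0$, put $w_i=s$ for $i\ge3$ and $w_1=w_2=(1-(n-2)s)/2$. For $k=1,2$, define an event $A_k$ as in the preceding calculation, with $r_i=2s$ for $i\ne k$ and $r_k$ chosen so that $p=3s$. Make $A_1$ and $A_2$ independent under $P$ given each cell. Then (8) applies to each event.

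For both events $d^-(\{i\})>0$, since $r_i<p$. The numerator of $d^+(\{i\})$ is $1-p-w_i+r_i$, which is positive for small $s$.

Now let $2\le|S|<n$. If $k\notin S$ for some $k\in\{1,2\}$, then for $A_k$ the numerator of $d^-(S)$ is $3s-2s|S|<0$. Otherwise the numerator of $d^+(S)$ is $-s|S^c|<0$ for both events. Take $\varepsilon$ small. □

PROOF OF LEMMA 3.2:

Put $h(S)=\overline E(X1_{B_S})$ and $k(S)=\underline E(X1_{B_S})$, writing $12$ for $\{1,2\}$, and so on. All these numbers lie in $[-1,1]$. Define

$$\begin{aligned}x^0&=\big(-h(1)-4,\ \ h(13)-h(V),\ \ h(12)-h(V)\big),\\ y^0&=\big(k(23)-k(V),\ \ 4-k(2),\ \ 4-k(3)\big).\end{aligned}$$

Then $x^0<y^0$ in every coordinate. We have $x^0(V)=-4-h(V)-\Delta$. Since $k(23)\ge k(2)+k(3)$, we also have $y^0(V)\ge8-k(V)$. Consequently

$$x^0(V)<-4-h(V)<4-k(V)<y^0(V).$$

Let $x,y$ be the points of the segment from $x^0$ to $y^0$ with $x(V)=-4-h(V)$ and $y(V)=4-k(V)$. Then $x^0<x<y<y^0$ in every coordinate. Put

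$$w=y-x,\qquad H(S)=h(S)+x(S)+4,\qquad J(S)=k(S)+y(S)-4.$$

By construction $H(V)=J(V)=0$, and

$$\begin{aligned}&H(1)=x_1-x_1^0>0,&&H(13)=x_2^0-x_2<0,&&H(12)=x_3^0-x_3<0,\\ &J(23)=y_1^0-y_1>0,&&J(2)=y_2-y_2^0<0,&&J(3)=y_3-y_3^0<0.\end{aligned}$$

Since $x_2,x_3>-2$ and $y_1<2$, we also have $H(2),H(3)>0$ and $J(1)<0$.

Adjoin two new points $a_i,b_i$ to each $B_i$, obtaining $B_i'$, and set $X'(a_i)=1$ and $X'(b_i)=-1$. For large $K$, define a positive measure by

$$\nu(a_i)=\frac{Kw_i+x_i}{2},\qquad \nu(b_i)=\frac{Kw_i-x_i}{2}.$$

Consider the measures $P+\nu+4Q$, where $P\in M$ and $Q$ is any probability on the six new points. They have a common total mass. After normalization they form a mixture of $M$ with an ε-contamination class, in which every $B_i'$ has positive lower probability.

For nonempty $S$, the unnormalized integral of $X'$ over $B_S'$ has supremum $H(S)$ and infimum $k(S)+x(S)-4=J(S)-w(S)$. The mass of $B_S'$ lies between $Kw(S)$ and $Kw(S)+5$. So in the mixture, as $K\to\infty$,

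$$K\,\overline E(X'|B_S')\to\frac{H(S)}{w(S)},\qquad K\,\underline E(X'|B_S')\to-1+\frac{J(S)}{w(S)}.$$

For $S=V$ the limits are $0$ and $-1$. The signs above show that, for large $K$, the three cells strictly dilate $X'$. The unions $B_{12}'$ and $B_{13}'$ violate the upper inequality in (1), and $B_{23}'$ violates the lower one. □

PROOF OF THEOREM 3.1:

Upper expectations in a mixture are the weighted sums of the upper expectations in its components. The same is therefore true of upper and lower probabilities and of Choquet integrals. So mixtures preserve both (4) and the Choquet property. In both versions, (a) implies (b) by Theorem 2.4, and (b) implies (c) by Proposition 2.1(b).

Suppose that $M$ is not locally atomic, and let $C,D$ violate (4). Take $X=2\cdot1_C-1$, $B_1=D$, $B_2=C$ and $B_3=(C\cup D)^c$. All three sets are nonempty, since (4) is automatic otherwise. Then

$$\Delta=-\underline P(D)+(2\overline P(C)-1)-\overline E(1_C-1_D)-(\overline P(C)-1)>0.$$

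The variable $X'$ of Lemma 3.2 takes only the values $\pm1$. Hence (c) fails for the event $\{X'=1\}$.

Finally, assume (c) for variables. By Lemma 3.2 and scaling, the expression in (6) is at most zero for every variable and every three-cell partition. We prove $\overline E(X)=I(X)$ for simple $X$ by induction on the number $k$ of values. The case $k\le2$ is immediate.

Let the values be $x_1>\dots>x_k$ with $k\ge3$, and add a constant so that $x_2=0$. Put $B_1=\{X<0\}$, $B_2=\{X=x_1\}$, $B_3=\{X=0\}$ and $Z=X+x_31_{B_3}$. Since $Z1_{B_1\cup B_2}=X$, the inequality $\Delta\le0$ for $Z$ reads

$$\overline E(X)\ge\overline E(Z1_{B_1})+\overline E(Z)-\overline E(Z1_{B_1\cup B_3}).$$

Each of the three variables on the right has $k-1$ values and is a nondecreasing function of $X$. By induction we may replace $\overline E$ by $I$ on the right. Formula (7) is linear in $\psi$, and $Z1_{B_1}+Z-Z1_{B_1\cup B_3}=X$, so the right side equals $I(X)$. The reverse inequality always holds. □

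PROOF OF THEOREM 4.2:

Let $p=P(A)$. For $v=(a,b)\in[0,p]\times[0,1-p]$, put $r=(a,b,p-a,1-p-b)$. Let $K(v)$ be the set of probability vectors $q$ such that $q_j=0$ whenever $r_j=0$, and

$$\sum_{j:\,r_j>0}r_j\,\varphi(q_j/r_j)\le\varepsilon.$$

This sum is jointly convex in $(q,r)$, so $\{(v,q):q\in K(v)\}$ is convex. With $u=\overline P(A)$, the function

$$\Phi(v)=\sup_{q\in K(v)}\,[(1-u)q_1-uq_2]$$

is therefore concave.

For an event $B$, put $v(B)=(P(A\cap B),P(A^c\cap B))$. The marginal of $M_\varphi$ on $A\cap B$, $A^c\cap B$, $A\cap B^c$, $A^c\cap B^c$ is exactly $K(v(B))$. One inclusion is Jensen's inequality. For the other, use densities constant on these four sets. Thus $f(B)=\Phi(v(B))$.

The vectors $v_i=v(B_i)$ are nonzero, and by the ordering they lie in the cone generated by $v_1$ and $v_n$. So $v_2+\dots+v_{n-1}=sv_1+tv_n$ with $s,t\ge0$ and $s+t>0$. It follows that

$$v_1+v_n=\frac{v(\Omega)+t\,v_1+s\,v_n}{1+s+t}.$$

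Concavity and $f(\Omega)=0$ give

$$f(B_1\cup B_n)\ge\frac{t\,f(B_1)+s\,f(B_n)}{1+s+t}.$$

The same argument applies to $g$, and Lemma 2.2 completes the proof. □

PROOF OF THEOREM 5.1:

Let $\Omega=\{a_1,b_1,\dots,a_n,b_n\}$, $A=\{a_1,\dots,a_n\}$ and $B_i=\{a_i,b_i\}$. Put $\eta=1/(2n)$ and $d=\eta(1,\dots,1,1-n)$. Then $d(S)=0$ only for $S=\emptyset$ and $S=V$. Let $z^i$ have entry $\eta$ in place $i$ and $-2\eta$ elsewhere. For each of the $2n+2$ pairs

$$(\rho,z)\in\{(2,d),\ (1,d)\}\cup\{(2,z^i),\ (1,-z^i):1\le i\le n\},$$

take the probability with weights proportional to $\rho(2^j+z_j)$ at $a_j$ and $2^j$ at $b_j$. Let $M$ be their convex hull. A conditional probability under a convex combination is a weighted average of the conditional probabilities under its components. So all bounds can be computed from these generators.

Write $N(S)=\sum_{j\in S}2^j$. For every generator and every nonempty $S$ we have $|z(S)|<1$, and so $|z(S)/N(S)|<1/2$. The prior odds on $A$ are $\rho(1+z(V)/N(V))$. Since $d(V)=0$ and $z^i(V)<0$, their minimum is $1$ and their maximum is $2$.

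Let $C=\{a_j:j\in S\}\cup\{b_j:j\in T\}$ be a nonempty event whose conditional interval for $A$ contains the prior interval. Then $S$ and $T$ are nonempty, and the conditional odds are

$$\rho\,\frac{N(S)+z(S)}{N(T)}.$$

Some generator gives odds at least $2$, so $N(S)+1>N(T)$. Some generator gives odds at most $1$, so $N(S)-1<N(T)$. Thus $N(S)=N(T)$, and $S=T$ by uniqueness of binary expansions.

The odds are now $\rho(1+z(S)/N(S))$. They are at least $2$ only if $\rho=2$ and $z(S)\ge0$. They are at most $1$ only if $\rho=1$ and $z(S)\le0$. If $|S|\ge2$, then $z^i(S)<0$ for every $i$. Both requirements must then be met by $d$, so $d(S)=0$ and $C=\Omega$. Hence only $B_1,\dots,B_n$ can be cells of a weakly dilating partition.

Conversely, given $B_i$, the generator $(2,z^i)$ has odds greater than $2$, and the generator $(1,-z^i)$ has odds less than $1$. □

PROOF OF COROLLARY 5.2:

The generators $P_1,\dots,P_{2n+2}$ above have rational masses. Let $R$ be a common denominator, and let $\Omega'$ be an array of $2n+2$ rows of $R$ points each. Choose $\pi:\Omega'\to\Omega$ that sends exactly $RP_j(\omega)$ points of row $j$ to $\omega$.

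Call a subset of $\Omega'$ a transversal if it has exactly one point in each row. Let $M'$ consist of all probabilities that give every transversal the value $1/R$. Since $M'$ is defined by prescribing probabilities of events, it equals the core of its upper probability.

Comparing transversals that differ in one row shows that the members of $M'$ are constant on rows. Conversely, every probability that is constant on rows lies in $M'$. So $M'$ is the convex hull of the uniform distributions on the rows, and its image under $\pi$ is $M$. The event $\pi^{-1}(A)$ and the cells $\pi^{-1}(B_i)$ have the stated properties. □

## REFERENCES

Choquet, G. (1953), "Theory of capacities", *Ann. Inst. Fourier* 5: 131–295.

Corsato, C., R. Pelessoni, and P. Vicig (2019), "Nearly-Linear uncertainty measures", arXiv:1908.11303.

de Campos, L. M., J. F. Huete, and S. Moral (1994), "Probability intervals: a tool for uncertain reasoning", *Internat. J. Uncertainty, Fuzziness and Knowledge-Based Systems* 2: 167–196.

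de Cooman, G., M. C. M. Troffaes, and E. Miranda (2008), "n-Monotone exact functionals", *J. Math. Anal. Appl.* 347: 143–156.

Gong, R. and X.-L. Meng (2021), "Judicious judgment meets unsettling updating: dilation, sure loss and Simpson's paradox", *Statist. Sci.* 36: 169–190.

Herron, T., T. Seidenfeld, and L. Wasserman (1997), "Divisive conditioning: further results on dilation", *Philosophy of Science* 64: 411–444.

Nielsen, M. and R. T. Stewart (2021), "Counterexamples to some characterizations of dilation", *Erkenntnis* 86: 1107–1118.

Obradović, F. and G. Ziegler (2026), "Knowing less after a diagnostic test: dilation in clinical decision-making", arXiv:2611.20209.

Pedersen, A. P. and G. Wheeler (2014), "Demystifying dilation", *Erkenntnis* 79: 1305–1342.

Pelessoni, R. and P. Vicig (2022), "Dilation properties of coherent Nearly-Linear models", *Internat. J. Approx. Reason.* 140: 211–231.

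Seidenfeld, T. and L. Wasserman (1993), "Dilation for sets of probabilities", *Ann. Statist.* 21: 1139–1154.

Shapley, L. S. (1971), "Cores of convex games", *Internat. J. Game Theory* 1: 11–26.

Walley, P. (1991), *Statistical Reasoning with Imprecise Probabilities*. London: Chapman and Hall.
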